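# A RESIDUAL APPROACH TO APPROXIMATE VALUE ITERATION FOR AVERAGE COST MARKOV DECISION PROCESSES WITH BOREL SPACES AND BOUNDED COSTS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem and the error bounds of Vega-Amaya and López-Borbón for average cost *approximate value iteration* (AVI) with averagers, under their hypotheses. The bounds for the optimal cost, the relative value function and the greedy policies all follow, for both versions of the algorithm, from one two-sided inequality. The proof uses no invariant measures, ergodic theorems or perturbation theory for Markov chains. It quotes only Banach's fixed point theorem and the selection theorem needed to define the algorithms. One of the original bounds is halved, and the stopping error is multiplied by the contraction modulus. A four-state example shows that another of the original bounds is false as printed; we prove a corrected form, which the example attains.

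*Keywords:* Markov decision processes, average cost criterion, approximate value iteration, averagers, span seminorm, Bellman residual

*Classification:* 90C40, 90C59, 93E20

## 1. INTRODUCTION

Approximate value iteration is a numerical method for control problems whose state space is too large for value functions to be stored exactly. For the average cost criterion, the equation to be solved is

$$\rho^*+h^*=Th^*, \tag{1}$$

where the dynamic programming operator $T$ is the minimum of the one-step operators $T_f$ of the stationary policies $f$. Given an approximation operator $L$ and a reference state $z$, the AVI algorithms are the recursions

$$h_{n+1}=Sh_n-Sh_n(z),\qquad h_0=0, \tag{2}$$

with $S=TL$ or $S=LT$. The choice $S=T$ is White's relative value iteration [13]. Three problems arise:

**P₁** Do the iterates converge?

**P₂** How far is their limit from the solution of (1)?

**P₃** How much is lost by stopping at stage $n$ and using a greedy policy?

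Vega-Amaya and López-Borbón [12, Theorems 5.2, 5.3 and 5.5] treat these problems for uniformly ergodic models, with $L$ an *averager* in the sense of Gordon [4]. They regard $TL$ and $LT$ as the operators of two perturbed models, prove that these models inherit the ergodicity condition, and transfer to them the value iteration theory of [6]. They then solve Poisson equations policy by policy and compare invariant measures by an inequality of Nowak [9]. The relative value functions require a further argument, based on a series representation.

The proof given here is more direct. Let $u$ be an iterate or the limit of (2), let $f$ be the policy computed from $u$, and let $f^*$ attain the minimum in (1). The definitions and a bound on the span of $u$ give

$$T_fu-\varepsilon\ \le\ Su\ \le\ T_{f^*}u+\varepsilon, \tag{3}$$

where $\varepsilon$ measures the accuracy of $L$. Averaging (3) along trajectories of the original model bounds the costs, and subtracting (1) from (3) bounds $u-h^*$. This settles **P₂** and **P₃** together, for both algorithms, without evaluating any policy in a perturbed model.

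The tools are classical, and we include their short proofs. The span estimate for kernels goes back to Dobrushin [3], and its use for $T$ is in [6, Chapter 3]. Bounds on average costs by the extremes of a residual are due to Odoni [10], Hastings [5], and Hordijk and Tijms [7]. For **P₁** we use span contraction and the identity $L(TL)=(LT)L$, as [12] does, but obtain the contraction simply by composition.

We know of no other proof of the theorems of [12]. The closest related work concerns model approximation. Reference [11] bounds the aggregation error in finite communicating models, and [1] uses the mismatch of two Bellman operators for discounted costs. References [8, 14] bound the average cost loss of an exactly optimal policy of an approximate model on general spaces. They work under minorization or Lipschitz-type conditions, neither of which is assumed here, and [14] splits the loss into two separately estimated differences. The idea of testing the true dynamics against the relative value function of an approximate model also belongs to this literature; see, for instance, [2, Lemma 4.19]. Our contribution is the reduction of all the bounds of [12] to (3), together with the correction of one of them.

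Section 2 describes the model, Section 3 treats the recursion (2), and Section 4 introduces the averagers. The theorems are stated in Section 5. Section 6 shows why [12, Theorem 5.3(d)] has to be corrected. Section 7, the Appendix, proves the theorems.

## 2. THE AVERAGE COST MODEL

For a bounded real function $u$ on any set, let $I(u):=[\inf u,\sup u]$, and let $\|u\|_{sp}$ be the length of this interval. The bounded measurable and the bounded continuous functions on a Borel space $\mathbf X$ form the spaces $M_b(\mathbf X)$ and $C_b(\mathbf X)$. For a finite signed measure $\lambda$, put $\|\lambda\|_{TV}:=\sup\{|\int u\,d\lambda|:\|u\|_\infty\le1\}$. Subtracting from $u$ the midpoint of $I(u)$ shows that, for probability measures $\mu$ and $\nu$,

$$\Big|\int u\,d\mu-\int u\,d\nu\Big|\le\tfrac12\|u\|_{sp}\,\|\mu-\nu\|_{TV}. \tag{4}$$

The model has Borel state and action spaces $\mathbf X$ and $\mathbf A$, and nonempty action sets $A(x)$ whose graph $\mathbb K$ is Borel. The cost $C$ is a measurable function on $\mathbb K$ with $|C|\le K$, and the transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbb K$. The average cost of a policy $\pi$, possibly randomized and history dependent, is

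$$J(\pi,x):=\limsup_{n\to\infty}\frac1nE_x^\pi\sum_{k=0}^{n-1}C(x_k,a_k).$$

The stationary policies are the measurable maps $f$ with $f(x)\in A(x)$; they form the set $\mathbb F$. Write $Qu(x,a):=\int u(y)\,Q(dy|x,a)$, which is a function on $\mathbb K$. A subscript $f$ indicates the substitution $a=f(x)$. Put

$$T_fu:=C_f+Q_fu,\qquad Tu(x):=\inf_{a\in A(x)}\,[C(x,a)+Qu(x,a)].$$

A policy $f\in\mathbb F$ is *$u$-greedy* if $T_fu=Tu$. A *canonical triplet* $(\rho,h,f)$ consists of a constant, a function and a policy with $\rho+h=Th=T_fh$.

As in [12], we suppose throughout that one of Assumptions 2.1 and 2.2 holds, together with Assumption 2.3.

**Assumption 2.1.** The correspondence $x\mapsto A(x)$ is continuous and compact-valued. The functions $C$ and $Qu$, for $u\in C_b(\mathbf X)$, are continuous on $\mathbb K$.

**Assumption 2.2.** For each $x$, the set $A(x)$ is compact, and the functions $C(x,\cdot)$ and $Qu(x,\cdot)$, for $u\in M_b(\mathbf X)$, are continuous on it.

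**Assumption 2.3.** There is $\alpha\in(0,1)$ such that $\|Q(\cdot|k)-Q(\cdot|k')\|_{TV}\le2\alpha$ for all $k,k'\in\mathbb K$.

By (4), the last assumption gives

$$\|Qw\|_{sp}\le\alpha\|w\|_{sp}\qquad\forall w\in M_b(\mathbf X), \tag{5}$$

where the span on the left is taken over all of $\mathbb K$.

Let $\mathcal C$ denote $C_b(\mathbf X)$ under Assumption 2.1 and $M_b(\mathbf X)$ under Assumption 2.2.

**Remark 2.4.** We use the following selection theorem [6, Proposition D.3]. Let the sets $A(x)$ be compact, and let $v$ be bounded and measurable on $\mathbb K$ and continuous in $a$. Then some $f\in\mathbb F$ attains $\min_{a\in A(x)}v(x,a)$ for every $x$. If $v$ and the correspondence are continuous, the minimum is continuous in $x$. Taking $v=C+Qu$, we see that $T$ maps $\mathcal C$ into itself and that every $u\in\mathcal C$ has a greedy policy.

**Lemma 2.5.** For every $u\in M_b(\mathbf X)$, $x\in\mathbf X$ and $f\in\mathbb F$,

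$$\inf(T_fu-u)\le J(f,x)\le\sup(T_fu-u). \tag{6}$$

Moreover, $J(\pi,x)\ge\inf(Tu-u)$ for every policy $\pi$.

*Proof.* Let $D(x,a):=C(x,a)+Qu(x,a)-u(x)$. Since $E_x^\pi Qu(x_k,a_k)=E_x^\pi u(x_{k+1})$, replacing $C$ by $D$ changes the expected $n$-stage cost by the bounded quantity $E_x^\pi u(x_n)-u(x)$. Hence it leaves $J$ unchanged. Finally, $D_f=T_fu-u$ and $D\ge\inf(Tu-u)$. □

## 3. VALUE ITERATION FOR SPAN CONTRACTIONS

Fix $z\in\mathbf X$ and let $\mathcal C_0:=\{u\in\mathcal C:u(z)=0\}$. On this space $\|u\|_\infty\le\|u\|_{sp}\le2\|u\|_\infty$, so the span is a complete norm. We consider maps $S:\mathcal C\to\mathcal C$ such that, for all $u,v\in\mathcal C$,

$$I(Su-Sv)\subset I(u-v),\qquad\|Su-Sv\|_{sp}\le\alpha\|u-v\|_{sp},\qquad\|S0\|_{sp}\le2K. \tag{7}$$

The operator $T$ is such a map. Indeed, $I(Tu-Tv)\subset I(Q(u-v))\subset I(u-v)$, the middle interval has length at most $\alpha\|u-v\|_{sp}$ by (5), and $|T0|\le K$.

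The first property in (7) implies $S(u+c)=Su+c$ for constants $c$. So the iterates (2) and their *residuals* $\rho_{n+1}$ satisfy

$$h_n=S^n0-S^n0(z),\qquad\rho_{n+1}:=Sh_n-h_n=S^{n+1}0-S^n0,\qquad n\ge0.$$

**Lemma 3.1.** If $S$ satisfies (7), there is exactly one pair $(\rho,h)\in\mathbb R\times\mathcal C_0$ with $\rho+h=Sh$. Moreover:

**(a)** $\|h_n\|_{sp}$ and $\|h\|_{sp}$ are at most $2K/(1-\alpha)$;

**(b)** $\|h_n-h\|_\infty$ and $\|\rho_{n+1}-\rho\|_\infty$ are at most $2K\alpha^n/(1-\alpha)$;

**(c)** $\|\rho_{n+1}\|_{sp}\le\alpha\|\rho_n\|_{sp}$ for $n\ge1$.

*Proof.* The map $u\mapsto Su-Su(z)$ is an $\alpha$-contraction of $\mathcal C_0$. Banach's theorem gives its unique fixed point $h=\lim h_n$, and $\rho=Sh(z)$. Summing the inequalities $\|h_{k+1}-h_k\|_{sp}\le2K\alpha^k$ gives (a) and $\|h_n-h\|_{sp}\le2K\alpha^n/(1-\alpha)$. Part (b) follows, because
$$\rho_{n+1}-\rho=(Sh_n-Sh)-(h_n-h)$$
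is a difference of two functions with values in $I(h_n-h)$. Part (c) is (7) with $u=S^n0$ and $v=S^{n-1}0$. □

For $S=T$ we denote the pair by $(\rho^*,h^*)$. If $f^*$ is $h^*$-greedy, Lemma 2.5 with $u=h^*$ gives

$$J(f^*,x)=\rho^*\le J(\pi,x)\qquad\text{for all }\pi\text{ and }x. \tag{8}$$

## 4. AVERAGERS AND APPROXIMATE OPERATORS

**Definition 4.1.** An *averager* is a positive linear operator $L$ on $M_b(\mathbf X)$ such that $L1=1$, and $Lv_n\downarrow0$ whenever $v_n\downarrow0$.

From now on $L$ is an averager that maps $\mathcal C$ into itself. This is automatic under Assumption 2.2. Under Assumption 2.1 it means that $L$ is a *continuous* averager, as required in [12]. Positivity and $L1=1$ give

$$I(Lu)\subset I(u). \tag{9}$$

Since $L$ is linear and $T$ satisfies (7), *both $TL$ and $LT$ satisfy* (7). The objects of Section 3 will carry a hat when $S=TL$ and a tilde when $S=LT$.

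To state the results as in [12], we identify these two operators with those of the perturbed models. The formula $L(B|x):=L\mathbb I_B(x)$, where $\mathbb I_B$ is the indicator of $B$, defines a stochastic kernel: linearity gives finite additivity, and the last condition of Definition 4.1 gives countable additivity. The equality $Lu=\int u(y)L(dy|\cdot)$ holds for simple functions, and extends to $M_b(\mathbf X)$ by (9) and uniform approximation.

**The model $\widehat M$** has cost $C$ and transition law $\widehat Q:=QL$, a composition of kernels. Its operators are therefore $\widehat T_f=T_fL$ and $\widehat T=TL$.

**The model $\widetilde M$** has, for each $f\in\mathbb F$, cost $\widetilde C_f:=LC_f$ and transition law $\widetilde Q_f:=LQ_f$. Its operators are $\widetilde T_f=LT_f$ and $\widetilde Tu:=\inf_f\widetilde T_fu$. We have $\widetilde T=LT$ on $\mathcal C$, since $LTu\le LT_fu$ for all $f$, with equality when $f$ is $u$-greedy.

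Thus, for $u\in\mathcal C$ and $g\in\mathbb F$,

$$\begin{aligned}\widehat Tu&\le\widehat T_gu,&&\text{with equality if }g\text{ is }Lu\text{-greedy},\\ \widetilde Tu&\le\widetilde T_gu,&&\text{with equality if }g\text{ is }u\text{-greedy}.\end{aligned} \tag{10}$$

## 5. CONVERGENCE AND ERROR BOUNDS

The standing hypotheses are Assumption 2.3, one of Assumptions 2.1 and 2.2, and that the averager $L$ preserves $\mathcal C$. They are exactly those of [12, Theorem 5.2]. The first theorem answers **P₁**.

**Theorem 5.1.**

**(a)** The models $\widehat M$ and $\widetilde M$ have canonical triplets $(\widehat\rho,\widehat h,\widehat f)$ and $(\widetilde\rho,\widetilde h,\widetilde f)$ with $\widehat h,\widetilde h\in\mathcal C_0$.

**(b)** $\widehat\rho=\widetilde\rho=:\sigma^*$, and the functions $\widehat h-T\widetilde h$, $L\widehat h-\widetilde h$ and $L\widehat h_n-\widetilde h_n$ are constant.

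**(c)** $(\widehat\rho_n,\widehat h_n)\to(\sigma^*,\widehat h)$ and $(\widetilde\rho_n,\widetilde h_n)\to(\sigma^*,\widetilde h)$ uniformly, at the rate of Lemma 3.1(b).

By (b), the two algorithms produce the same policies: $L\widehat h_n$-greedy means the same as $\widetilde h_n$-greedy, and likewise for the limits.

The accuracy of $L$ on a class $\mathbb G\subset\mathbb F$ is measured by

$$\widehat\delta_Q:=\sup_{g\in\mathbb G,\,x\in\mathbf X}\|Q_g(\cdot|x)-\widehat Q_g(\cdot|x)\|_{TV},\qquad\widetilde\delta_Q:=\sup_{g\in\mathbb G,\,x\in\mathbf X}\|Q_g(\cdot|x)-\widetilde Q_g(\cdot|x)\|_{TV},$$

and $\delta_C:=\sup_{g\in\mathbb G}\|C_g-\widetilde C_g\|_\infty$. Put

$$\widehat\varepsilon:=\frac K{1-\alpha}\,\widehat\delta_Q,\qquad\widetilde\varepsilon:=\delta_C+\frac K{1-\alpha}\,\widetilde\delta_Q.$$

The next two theorems answer **P₂** and **P₃**.

**Theorem 5.2.** Let $\mathbb G$ contain an $h^*$-greedy policy $f^*$ and an $\widetilde h$-greedy policy $f$. Then:

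**(a)** $|\rho^*-\sigma^*|\le\widehat\varepsilon$;

**(b)** $\|h^*-\widehat h\|_\infty\le2\widehat\varepsilon/(1-\alpha)$;

**(c)** $|\rho^*-\sigma^*|\le\widetilde\varepsilon$;

**(d)** $\|h^*-\widetilde h\|_\infty\le2\widetilde\varepsilon/(1-\alpha)$;

**(e)** $0\le J(f,x)-\rho^*\le2\min\{\widehat\varepsilon,\widetilde\varepsilon\}$ for all $x$.

**Theorem 5.3.** Let $n\ge1$, and let $\mathbb G$ contain an $h^*$-greedy policy $f^*$ and an $\widetilde h_n$-greedy policy $f$. Then, for all $x$:

**(a)** $0\le J(f,x)-\rho^*\le\|\widehat\rho_{n+1}\|_{sp}+2\widehat\varepsilon\le\alpha\|\widehat\rho_n\|_{sp}+2\widehat\varepsilon$;

**(b)** $0\le J(f,x)-\rho^*\le\|\widetilde\rho_{n+1}\|_{sp}+2\widetilde\varepsilon\le\alpha\|\widetilde\rho_n\|_{sp}+2\widetilde\varepsilon$.

**Remark 5.4.** The classes $\widehat{\mathbb F}_0$ and $\widetilde{\mathbb F}_0$ of [12] contain all $h^*$-greedy policies and all greedy policies of the iterates and of their limit. Either class may therefore be taken as $\mathbb G$, although the two policies $f$ and $f^*$ suffice. The results then correspond as follows.

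| Result in [12] | Result here | Comparison |
|---|---|---|
| Theorem 5.2 | Theorem 5.1 | same, with an explicit rate |
| Theorem 5.3(a), (b) | Theorem 5.2(a), (b) | same constants |
| Theorem 5.3(c) | Theorem 5.2(c) | bound halved |
| Theorem 5.3(d) | Theorem 5.2(d) | corrected; see Section 6 |
| Proposition 5.4 | Theorem 5.2(e) | same constants |
| Theorem 5.5 | Theorem 5.3 | stopping error multiplied by $\alpha$ |

## 6. AN EXAMPLE WITH FOUR STATES

In our notation, the bound printed in [12, Theorem 5.3(d)] is $2K(1-\alpha)^{-2}[\widetilde\delta_Q+\widetilde\delta_Q]$. The intended statement was presumably

$$\|h^*-\widetilde h\|_\infty\le\frac{2K}{(1-\alpha)^2}\,[\delta_C+\widetilde\delta_Q]. \tag{11}$$

Theorem 5.2(d) implies (11) whenever $K\ge1-\alpha$. We show that (11) fails for every other pair $(K,\alpha)$, and that the printed bound fails for all pairs.

Let $K>0$ and $0<\alpha<1$. Take $\mathbf X=\{-1,1\}\times\{0,1\}$, a single action, and the cost $C(s,i)=Ksi$. From $(s,i)$ the system moves to $(s,1)$ with probability $(1+\alpha)/2$, and to $(-s,1)$ otherwise. Let $Lu(s,i):=u(s,0)$ and $z=(-1,1)$. Any two rows of $Q$ are at total variation distance $0$ or $2\alpha$, so all the standing hypotheses hold.

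Here $LC=0$ and $LQ=Q$. Hence $\widetilde h=0$, $\delta_C=K$ and $\widetilde\delta_Q=0$. The function

$$v(s,i):=Ks\Big(i+\frac\alpha{1-\alpha}\Big)$$

satisfies $Qv(s,i)=Ks\alpha/(1-\alpha)$, so $v=C+Qv$. Therefore $h^*=v-v(z)$ and

$$\|h^*-\widetilde h\|_\infty=\frac{2K}{1-\alpha}.$$

This is equality in Theorem 5.2(d). The printed bound equals $0$. The right side of (11) equals $2K^2/(1-\alpha)^2$, which is too small exactly when $K<1-\alpha$.

## 7. APPENDIX

**Proof of Theorem 5.1.** Lemma 3.1, applied to $TL$ and $LT$, gives the pairs $(\widehat\rho,\widehat h)$ and $(\widetilde\rho,\widetilde h)$ and the convergence to them. Remark 2.4 and (10) give the policies $\widehat f$ and $\widetilde f$.

It remains to prove (b). Since $L(TL)^n0=(LT)^n0$, we have
$$\widetilde\rho_n=L\widehat\rho_n,\qquad\widetilde h_n=L\widehat h_n-L\widehat h_n(z).$$
By (9) we may pass to the limit, which gives $\widetilde\rho=\widehat\rho$ and $\widetilde h=L\widehat h-L\widehat h(z)$. Applying $T$ to the last equality gives $T\widetilde h=\widehat h+\widehat\rho-L\widehat h(z)$. □

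**Lemma 7.1.** Let $u,r\in M_b(\mathbf X)$, $f\in\mathbb F$ and $\varepsilon\ge0$, and let $f^*$ be $h^*$-greedy. Suppose that

$$T_fu-\varepsilon\le u+r\le T_{f^*}u+\varepsilon. \tag{12}$$

Then:

**(a)** $\inf r-\varepsilon\le\rho^*\le J(f,x)\le\sup r+\varepsilon$ for all $x$;

**(b)** $(1-\alpha)\|u-h^*\|_{sp}\le\|r\|_{sp}+2\varepsilon$.

**Proof of Lemma 7.1.** By (12), $T_{f^*}u-u\ge r-\varepsilon$ and $T_fu-u\le r+\varepsilon$. Part (a) now follows from (6) and (8).

For (b), put $w:=u-h^*$. Since $T_fh^*\ge\rho^*+h^*=T_{f^*}h^*$, subtracting $\rho^*+h^*$ from (12) gives

$$Q_fw-\varepsilon\le w+r-\rho^*\le Q_{f^*}w+\varepsilon.$$

Both $Q_fw$ and $Q_{f^*}w$ take their values in $I(Qw)$. Hence (5) yields $\|w+r\|_{sp}\le\alpha\|w\|_{sp}+2\varepsilon$, and (b) follows by the triangle inequality. □

**Proof of Theorems 5.2 and 5.3.** Let $(S,S_g,\varepsilon)$ stand for $(\widehat T,\widehat T_g,\widehat\varepsilon)$ or $(\widetilde T,\widetilde T_g,\widetilde\varepsilon)$, and let $h$, $h_n$, $\rho_n$ be the corresponding objects of Section 3. Take $u=h$ for Theorem 5.2 and $u=h_n$ for Theorem 5.3.

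The difference $S_gu-T_gu$ equals, respectively,

$$(\widehat Q_g-Q_g)u\qquad\text{or}\qquad(\widetilde C_g-C_g)+(\widetilde Q_g-Q_g)u.$$

Lemma 3.1(a) gives $\frac12\|u\|_{sp}\le K/(1-\alpha)$. So, by (4), $|S_gu-T_gu|\le\varepsilon$ for every $g\in\mathbb G$. Together with (10) and Theorem 5.1(b), this gives

$$T_fu-\varepsilon\le S_fu=Su\le S_{f^*}u\le T_{f^*}u+\varepsilon.$$

Thus Lemma 7.1 applies with $r=Su-u$.

If $u=h$, then $r$ is the constant $\sigma^*$, and Lemma 7.1(a) reads
$$\sigma^*-\varepsilon\le\rho^*\le J(f,x)\le\sigma^*+\varepsilon.$$
This proves parts (a), (c) and (e) of Theorem 5.2. Parts (b) and (d) follow from Lemma 7.1(b), because $h-h^*\in\mathcal C_0$ and so $\|h-h^*\|_\infty\le\|h-h^*\|_{sp}$.

If $u=h_n$, then $r=\rho_{n+1}$, and Lemma 7.1(a) gives
$$0\le J(f,x)-\rho^*\le\|\rho_{n+1}\|_{sp}+2\varepsilon.$$
With Lemma 3.1(c), this proves Theorem 5.3. □

## REFERENCES

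[1] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang: Model approximation in MDPs with unbounded per-step cost. arXiv:2402.08813.

[2] Y. E. Demirci, A. D. Kara, and S. Yüksel: Sensitivity to information channel and model perturbations in partially observable stochastic control. arXiv:2508.10658.

[3] R. L. Dobrushin: Central limit theorem for nonstationary Markov chains I. Theory Probab. Appl. *1* (1956), 65–80.

[4] G. J. Gordon: Stable function approximation in dynamic programming. In: Proc. Twelfth International Conference on Machine Learning, 1995, pp. 261–268.

[5] N. A. J. Hastings: Bounds on the gain of a Markov decision process. Oper. Res. *19* (1971), 240–244.

[6] O. Hernández-Lerma: Adaptive Markov Control Processes. Springer-Verlag, New York 1989.

[7] A. Hordijk and H. C. Tijms: The method of successive approximations and Markovian decision problems. Oper. Res. *22* (1974), 519–521.

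[8] A. D. Kara and S. Yüksel: Approximations and learning for continuous state and action MDPs under average cost criteria. arXiv:2308.07591.

[9] A. S. Nowak: A generalization of Ueno's inequality for n-step transition probabilities. Appl. Math. *25* (1998), 295–299.

[10] A. R. Odoni: On finding the maximal gain for Markov decision processes. Oper. Res. *17* (1969), 857–860.

[11] R. Ortner, O.-A. Maillard, and D. Ryabko: Selecting near-optimal approximate state representations in reinforcement learning. In: Algorithmic Learning Theory (ALT 2014), pp. 140–154. arXiv:1405.2652.

[12] Ó. Vega-Amaya and J. López-Borbón: A perturbation approach to approximate value iteration for average cost Markov decision processes with Borel spaces and bounded costs. Kybernetika *55* (2019), 81–113.

[13] D. J. White: Dynamic programming, Markov chains, and the method of successive approximations. J. Math. Anal. Appl. *6* (1963), 373–376.

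[14] Y. Zhou, Y. Song, and S. Yüksel: Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.
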